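\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}

\title{The Inevitability of Edge of Stability\\ in Next-Token Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
During gradient descent with learning rate $\eta$, the sharpness of a neural network tends to climb until it meets $2/\eta$. A recent conservation law locates the curvature at this threshold whenever the steps are not square-summable, but it does not say why training fails to settle first. We show that in next-token prediction the cause can be read off the data. Call a corpus \emph{interlocking} if two contexts each admit several next tokens, and the two sets of tokens overlap without being equal. For every network that ends in a bias and a linear layer, whatever its backbone, the sharpness at excess loss $L$ is at least $c_*\log(1/L)-C$. We identify the optimal constant $c_*$ and prove that it is positive exactly when the corpus interlocks. Every constant learning rate is then too large: under an arbitrarily small random relative error in the gradient, the cross-entropy almost surely does not converge to the entropy of the corpus. For the wide log-bilinear model the steps fail to vanish from every non-stationary initialization, which proves the hypothesis of the conservation law at every learning rate. In exact arithmetic, convergence of this model to the entropy along a max-margin direction occurs only from a null set. Annealing its learning rate as $(\log k)^{-a}$ restores polynomial convergence when $a>1$ and, under the gradient error, cannot when $a<1$.
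\end{abstract}

%% ====================================================================
\section{Introduction}\label{sec:intro}
%% ====================================================================

\paragraph{The Edge of Stability.}
The \emph{sharpness} of a loss $L$ is the top eigenvalue $\lambda_{\max}(\nabla^2L)$. \citet{cohen2021gradient} observed that it grows under full-batch gradient descent, a process called \emph{progressive sharpening}, and then hovers near the stability threshold $2/\eta$, the \emph{Edge of Stability} (EoS). \citet{litman2026origin} asked why this happens from arbitrary initialization, and derived from the edge coupling the identity
\begin{align}\label{eq:litman}
\frac{\sum_{k<K}\|d_k\|^2\,\widetilde r_k}{E_K}
=\frac2\eta-\frac{2\bigl(L(w_0)-L(w_K)\bigr)}{E_K},
\qquad E_K\triangleq\sum_{k<K}\|d_k\|^2 .
\end{align}
Here $d_k=w_{k+1}-w_k$, and $\widetilde r_k$ is the effective curvature along that step. If the loss stays bounded and $E_K\to\infty$, the average curvature tends to $2/\eta$. The hypothesis $E_K\to\infty$ fails on every run covered by the descent lemma, so the identity leaves a question open. What prevents a network from training to completion below the edge?

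\paragraph{Prior work.}
Self-stabilization~\citep{damian2023self}, central flows~\citep{cohen2025central} and related models~\citep{regis2026unifying} describe the dynamics given that the sharpness is being pushed upward. Rigorous analyses of the approach to the edge treat special models~\citep{ahn2023threshold,song2023trajectory,gan2026product} or neighborhoods of minima~\citep{macdonald2026dynamics}. Lower bounds on the sharpness of minimizers are known for deep linear networks~\citep{mulayoff2020unique} and shallow ReLU networks~\citep{mulayoff2021implicit}, and an output bias gives a constant lower bound for any network under the square loss~\citep{galli2026flatland}. On a fixed dataset these bounds are finite, so they are no obstacle to a small learning rate. For cross-entropy with one-hot labels the edge can even be temporary: the sharpness falls late in training~\citep{cohen2021gradient}, and separable logistic regression provably leaves the oscillatory phase~\citep{wu2024large}. Conflicting training signals have been proposed as a cause of sharpening by \citet{rosenfeld2024outliers}.

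A separate literature studies next-token prediction as classification with sparse soft labels. Building on \citet{ji2019implicit}, \citet{thrampoulidis2024implicit} showed that a linear model approaches the entropy of the corpus by diverging along a max-margin direction. \citet{zhao2024implicit} found the corresponding direction for the regularization path of the log-bilinear model. We use their formulation of the data and their margin constraints.

\paragraph{Interlocking contexts.}
Suppose that in a corpus \emph{red} is followed only by \emph{car} or \emph{apple}, and \emph{fast} only by \emph{car} or \emph{runner}. To exclude \emph{red runner}, a model with output vectors $U_v$ and context features $h_x$ must make
\begin{align}\label{eq:example}
\langle U_{\text{car}}-U_{\text{runner}},\,h_{\text{red}}\rangle\longrightarrow\infty .
\end{align}
One of the two factors has to grow. If $h_{\text{red}}$ grows, the uncertain prediction after \emph{red} becomes sensitive to the output layer. If $U_{\text{car}}-U_{\text{runner}}$ grows, the uncertain prediction after \emph{fast} becomes sensitive to a shift of the features. Neither prediction is allowed to saturate, so the curvature diverges in both cases. How the features are computed plays no role.

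\paragraph{Contributions.}
Section~\ref{sec:law} turns this observation into a sharp law, valid for every backbone, and characterizes the corpora to which it applies. To our knowledge it is the first proof of unbounded sharpening that does not depend on the architecture. Section~\ref{sec:floor} shows that gradient descent with any positive relative error cannot follow the loss to its infimum at a constant learning rate, and that the resulting floor is governed by $2/\eta$. Section~\ref{sec:forcing} proves, under the same error model, that $E_K\to\infty$ for the log-bilinear model with no assumption on the trajectory. It also gives two results for exact arithmetic. Section~\ref{sec:anneal} finds the critical rate of annealing. Complete proofs are in the appendices.

%% ====================================================================
\section{The Sharpening Law}\label{sec:law}
%% ====================================================================

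A corpus consists of contexts $x\in[m]$ with frequencies $\pi_x>0$ summing to one, and next-token distributions $p_x$ on a vocabulary $[V]$. We write $S_x$ for the support of $p_x$ and assume that $S_x\ne[V]$ for some $x$. A \emph{network} has parameters $w=(U,b,\vartheta)\in\R^D$, where $U\in\R^{V\times n}$ has rows $U_v$ and $b\in\R^n$. It predicts
\begin{align}\label{eq:network}
q_x\triangleq\operatorname{softmax}(Uh_x),\qquad h_x\triangleq b+\phi_x(\vartheta).
\end{align}
We call $(U,b)$ the \emph{head}. The \emph{backbone} $\phi$ is arbitrary. A transformer with untied embeddings has this form, with $b$ the bias of its final layer normalization. The cross-entropy in excess of the entropy of the corpus is
\begin{align}
L(w)\triangleq\sum_x\pi_x\KL(p_x\,\|\,q_x)>0 .
\end{align}
Unmarked norms are Euclidean or Frobenius.

\begin{definition}[Interlocking]\label{def:interlock}
The corpus \emph{interlocks} if two supports of size at least two intersect and are not equal. Equivalently, there are contexts $x,y$ and tokens $u,v$ with
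\begin{align}\label{eq:witness}
|S_x|\ge2,\qquad u\in S_x\cap S_y,\qquad v\in S_y\setminus S_x .
\end{align}
\end{definition}

One such pair anywhere in the corpus is enough. Mixup targets on the class pairs $\{1,2\}$ and $\{2,3\}$ also interlock. One-hot labels never do.

The logits are affine in $U$ and in $b$ separately. The corresponding diagonal blocks of the Hessian are therefore sums of variances, with no contribution from derivatives of the backbone. For all contexts $x,y$, tokens $u,v$ and $\psi\in\R^n$,
\begin{align}\label{eq:blocks}
\begin{aligned}
\nabla^2_{U_u}L[\psi,\psi]&\ge\pi_x\,q_x(u)\bigl(1-q_x(u)\bigr)\,\langle\psi,h_x\rangle^2,\\
\nabla^2_{b}L[\psi,\psi]&\ge\pi_y\,q_y(u)\,q_y(v)\,\langle\psi,U_u-U_v\rangle^2 .
\end{aligned}
\end{align}
These control the two factors in \eqref{eq:example}. To obtain the best constant we treat all contexts together. A \emph{configuration} is a matrix $U$ and a family of features $h=(h_x)$, of any common width. It has \emph{margin} $T$ if
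\begin{align}
(Uh_x)_u=(Uh_x)_{u'}\ge(Uh_x)_v+T\qquad\text{for all $x$, all $u,u'\in S_x$ and all $v\notin S_x$,}
\end{align}
where the equalities are required also when $S_x=[V]$. Define
\begin{align}\label{eq:cstar}
\Gamma_p(U,h)\triangleq\max_{\|\dot U\|^2+\|\dot b\|^2=1}\ \sum_x\pi_x\Var_{p_x}\!\bigl(\dot Uh_x+U\dot b\bigr),
\qquad
c_*\triangleq\inf_{\text{margin }1}\Gamma_p(U,h),
\end{align}
where $\Var_p(z)$ is the variance of $z_v$ for $v\sim p$. The constant $c_*$ depends only on the corpus.

\begin{theorem}[Sharpening law]\label{thm:law}
(i) There is a constant $C$, depending only on the corpus, such that for every width, every $C^2$ backbone and every $w$,
\begin{align}\label{eq:law}
\lambda_{\max}\bigl(\nabla^2L(w)\bigr)\;\ge\;c_*\log\frac1{L(w)}-C .
\end{align}

(ii) The constant $c_*$ is optimal: along some sequence of networks, $L\to0$ and $\lambda_{\max}(\nabla^2L)\le(c_*+o(1))\log(1/L)$.

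(iii) We have $c_*>0$ if and only if the corpus interlocks. If it does not, some sequence of networks has $L\to0$ with bounded sharpness.
\end{theorem}
\noindent\emph{Proof sketch.} A network of small loss can be given margin $\log(1/L)-O(1)$ by appending features, and this raises $\Gamma_p$ by only $O(1)$. Positivity of $c_*$ comes from multiplying the two bounds in \eqref{eq:blocks}. See Appendix~\ref{app:law}.

On an interlocking corpus, any method that drives the loss to its infimum therefore drives the sharpness past every threshold. In particular, the late fall in sharpness seen with one-hot labels cannot persist.

%% ====================================================================
\section{Why Every Learning Rate Is Too Large}\label{sec:floor}
%% ====================================================================

\paragraph{Gradients with relative error.}
A trajectory can pass through a sharp region without oscillating if its component along the unstable directions happens to vanish. To exclude this for every initialization and every backbone, we give the gradient a random relative error, in the manner of \citet{polyak1987introduction}:
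\begin{align}\label{eq:gd}
w_{k+1}=w_k-\eta_k\bigl(g_k+\sigma\|g_k\|\,\xi_k\bigr),\qquad g_k\triangleq\nabla L(w_k).
\end{align}
The $\xi_k$ are independent and uniform on the unit ball of $\R^D$, and $\sigma\in(0,1)$ may be as small as we like. The error vanishes with the gradient, so it imposes no loss floor of its own (see Proposition~\ref{prop:anneal}). Setting $\sigma=0$ gives exact gradient descent. We call $w_0$ \emph{non-stationary} if $g_0\neq0$.

\begin{theorem}[No convergence to the entropy]\label{thm:floor}
Let the corpus interlock. There are $\eps_0,A>0$, depending only on the corpus and on $D$, with the following property. For every $C^1$ backbone, every $\sigma\in(0,1)$, every schedule $\eta_k>0$ and every non-stationary $w_0$, almost surely
\begin{align}\label{eq:floor}
L(w_{k+1})>\eps_0\exp\Bigl(-\frac{A}{\sigma\eta_k}\Bigr)\qquad\text{for infinitely many }k .
\end{align}
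In particular $L(w_k)\not\to0$ at every constant learning rate. If $\eta_k\log k\to\infty$, then $L(w_k)$ is not $O(k^{-\alpha})$ for any $\alpha>0$.
\end{theorem}
\noindent\emph{Proof sketch.} The loss is convex along each head coordinate, and below the floor one of these coordinates is very sharp. The next iterate is then unlikely to land where both loss and gradient are small, so the gradient grows geometrically. See Appendix~\ref{app:floor}.

The proof uses only the head coordinates of $g_k$. It therefore also covers ReLU backbones, under any measurable convention for the remaining coordinates.

\paragraph{From non-convergence to forcing.}
Define $\widetilde r_k$ by $L(w_{k+1})-L(w_k)=\langle g_k,d_k\rangle+\frac12\widetilde r_k\|d_k\|^2$. For a $C^2$ loss this is the step-averaged curvature in \eqref{eq:litman}. At a constant learning rate $\eta$, we say that a run is \emph{forced to the edge} if $E_K\to\infty$ and
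\begin{align}\label{eq:forced}
\begin{aligned}
\liminf_{K\to\infty}\frac{\sum_{k<K}\|d_k\|^2\,\widetilde r_k}{E_K}&\ge\frac{2}{(1+\sigma)\eta},\\
\limsup_{K\to\infty}\frac{\sum_{k<K}\|d_k\|^2\,\widetilde r_k}{E_K}&\le\frac{2}{(1-\sigma)\eta}
\qquad\text{if }\sup_kL(w_k)<\infty .
\end{aligned}
\end{align}

\begin{corollary}[Forcing or stalling]\label{cor:dichotomy}
In the setting of Theorem~\ref{thm:floor}, let $\eta_k=\eta$. Almost surely the run is either forced to the edge or stalls, meaning that $g_k\to0$ while $L(w_k)\not\to0$. It cannot stall if the least eigenvalue of the Gram matrix $(\langle h_x,h_y\rangle)_{x,y}$ stays bounded away from zero.
\end{corollary}
\noindent\emph{Proof sketch.} If $g_k\not\to0$ then $E_K\to\infty$, and the telescoping argument behind \eqref{eq:litman} applies. See Appendix~\ref{app:floor}.

\paragraph{The floor is set by {\boldmath$2/\eta$}.}
The exponent in \eqref{eq:floor} involves $\sigma$ because nothing was assumed about the backbone. For ordinary backbones it can be replaced by the value at which \eqref{eq:law} crosses $2/\eta$. Call a $C^3$ loss \emph{polynomially bounded} if $\|\nabla^2L(w)\|_\op+\|\nabla^3L(w)\|_\op\le M(1+\|w\|)^M$ for some $M\ge1$. This holds for any composition of affine maps, products, softmax, GELU and layer normalization with a positive stabilizing constant, and so for transformers built from them.

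\begin{theorem}[Location of the floor]\label{thm:sharp_floor}
Let the corpus interlock and let $L$ be polynomially bounded. For each $\eps\in(0,1)$ there is $\sigma_0>0$ such that the following holds for each $\sigma\in(0,\sigma_0]$ and all sufficiently small constant $\eta$. From every non-stationary $w_0$, almost surely, infinitely many $k$ satisfy
\begin{align}
L(w_k)>\exp\Bigl(-\frac{2+\eps}{c_*\eta}\Bigr)
\qquad\text{or}\qquad
\|w_k\|>\exp\Bigl(\frac1{2Mc_*\eta}\Bigr).
\end{align}
\end{theorem}
\noindent\emph{Proof sketch.} Where both inequalities fail, the sharpness exceeds $2/\eta$ and the Hessian barely changes in one step. With probability bounded below, the gradient enters an unstable cone in which it grows until the region is left. See Appendix~\ref{app:floor}.

%% ====================================================================
\section{Forcing from Arbitrary Initialization}\label{sec:forcing}
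%% ====================================================================

\paragraph{The log-bilinear model.}
A general backbone may stall simply because it cannot tell two contexts apart. We now remove that alternative in the model where the features are free parameters~\citep{mnih2007three,zhao2024implicit}. Let $F\in\R^{m\times n}$ have rows $h_x$, and put
\begin{align}\label{eq:bilinear}
w=\begin{pmatrix}U\\F\end{pmatrix}\in\R^{(V+m)\times n},\qquad Z(w)\triangleq UF^\top,\qquad n\ge V+m+3 .
\end{align}
The columns of $Z(w)$ are the logits. No bias is needed, since \eqref{eq:blocks} holds with $h_y$ in place of $b$. Theorem~\ref{thm:floor} holds for this model with the same proof.

\begin{theorem}[Unconditional forcing]\label{thm:forcing}
Consider the model \eqref{eq:bilinear} on an interlocking corpus. For every constant $\eta>0$ and every $\sigma\in(0,1)$ there is $s_0>0$ such that, from every non-stationary $w_0$, almost surely
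\begin{align}
\limsup_{k\to\infty}\|\nabla L(w_k)\|\ge s_0 .
\end{align}
Consequently $E_K\to\infty$, and the run is forced to the edge in the sense of \eqref{eq:forced}.
\end{theorem}
\noindent\emph{Proof sketch.} While the gradient is small, the residual is almost constant, even if the weights are huge. A small residual triggers the instability of Theorem~\ref{thm:floor}. A large residual destabilizes the unused directions of the embedding space. In both cases the gradient doubles with high probability. See Appendix~\ref{app:forcing}.

\paragraph{Exact arithmetic.}
The next result uses no gradient error. Call a corpus \emph{connected} if every support has size at least two and the graph joining tokens that share a support is connected on $[V]$. Call a direction $\bar w$ \emph{separating} if $Z(\bar w)_{ux}>Z(\bar w)_{vx}$ whenever $u\in S_x$ and $v\notin S_x$. Every max-margin direction is separating, whichever norm defines the margin.

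\begin{theorem}[Exact gradient descent]\label{thm:exact}
Consider the model \eqref{eq:bilinear} on an interlocking corpus, with $\sigma=0$. For all but finitely many constant $\eta>0$ and Lebesgue-almost every $w_0$, the following hold.

(i) If the corpus is connected, then $\displaystyle\limsup_{k\to\infty}\max_{0\le\tau\le1}\lambda_{\max}\bigl(\nabla^2L(w_k+\tau d_k)\bigr)\ge2/\eta$.

(ii) It is not the case that $L(w_k)\to0$ while $w_k/\|w_k\|$ converges to a separating direction.
\end{theorem}
\noindent\emph{Proof sketch.} A run that stays below the edge is bounded by \eqref{eq:blocks}, and so converges to a saddle. Near a saddle, or near a separating direction at infinity, two runs that differ in an unstable direction cannot both remain. See Appendix~\ref{app:forcing}.

By part~(ii), the max-margin limit of the regularization path does not describe gradient descent at a fixed learning rate, however small.

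%% ====================================================================
\section{Avoiding the Edge by Annealing}\label{sec:anneal}
%% ====================================================================

Theorem~\ref{thm:floor} rules out polynomial convergence under the schedule $\eta_k=c\,(\log(k+2))^{-a}$ whenever $a<1$ and $\sigma>0$. The exponent $1$ is critical.

\begin{proposition}[Logarithmic annealing]\label{prop:anneal}
Consider the model \eqref{eq:bilinear} on any corpus. Let $w_0$ have full row rank, let $a>1$ and let $\delta\in(0,1)$. There are $c_0,\sigma_0>0$ such that, for $c\in(0,c_0]$ and $\sigma\in[0,\sigma_0]$, each of the following holds with probability at least $1-\delta$.

(i) If $\eta_k=c\,(\log(k+2))^{-a}$, then the loss decreases monotonically, $E_\infty<\infty$, and $L(w_k)=O((\log k)^a/k)$.

(ii) If $\eta_k=\eta\le c$, then $\inf_kL(w_k)\le L(w_0)\exp\bigl(1-(c/\eta)^{1/a}\bigr)$.
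\end{proposition}
\noindent\emph{Proof sketch.} The imbalance between the layers keeps $U$ of full rank, and a normalized margin is nondecreasing. Together they give $\|w_k\|^2=O((\log k)^a)$, which keeps every step in the descent regime. See Appendix~\ref{app:anneal}.

Part~(i) shows that the gradient error alone does not obstruct convergence. Part~(ii) shows that at a small constant learning rate the run first fits the corpus to accuracy $\exp(-\eta^{-1+o(1)})$, so the low-loss regime studied above is actually reached.

%% ====================================================================
\section{Conclusion}
%% ====================================================================

Fitting an interlocking corpus requires a model to be certain about some tokens and uncertain about others through the same weights. No backbone can do both at bounded sharpness (Theorem~\ref{thm:law}). This makes every constant learning rate too large (Theorem~\ref{thm:floor}), and in the log-bilinear model it yields the divergence of $E_K$ that the conservation law of \citet{litman2026origin} assumes (Theorem~\ref{thm:forcing}).

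\paragraph{Limitations and future directions.}
Theorems~\ref{thm:floor}, \ref{thm:sharp_floor} and~\ref{thm:forcing} need $\sigma>0$. We have not proved that $E_K\to\infty$ for exact gradient descent from almost every initialization, and Theorem~\ref{thm:exact} is weaker than that. We do not exclude divergence, so the upper bound in \eqref{eq:forced} retains the bounded-loss assumption of \citet{litman2026origin}. Tied embeddings and heads without a bias fall outside \eqref{eq:network}. Finally, the law is logarithmic. It says that the edge cannot be avoided, while a particular backbone may reach it much earlier. Determining the long-run loss at the edge is a natural next problem.

\appendix

%% ====================================================================
\section{Proof of the Sharpening Law}\label{app:law}
%% ====================================================================

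Throughout the appendices, $c'$ and $C$ denote positive constants that may change from line to line. In this appendix they depend only on the corpus. We repeatedly use the estimates
\begin{align}\label{eq:facts}
\|q_x-p_x\|\le C\sqrt L,\qquad
q_x(v)\le\frac L{\pi_x}\quad(v\notin S_x),\qquad
\log\frac1{q_x(u)}\le C(1+L)\quad(u\in S_x).
\end{align}
The first is Pinsker's inequality. The second follows from $\KL(p_x\|q_x)\ge-\log q_x(S_x)\ge1-q_x(S_x)$. The third follows from $-p_x(u)\log q_x(u)\le\KL(p_x\|q_x)+\log V$.

The second derivative of $L$ in a head direction $(\dot U,\dot b)$ is
\begin{align}\label{eq:head_hessian}
\sum_x\pi_x\Var_{q_x}\!\bigl(\dot Uh_x+U\dot b\bigr)+2\sum_x\pi_x\langle q_x-p_x,\dot U\dot b\rangle .
\end{align}
Take $\dot b=0$ or $\dot U=0$ and use $\Var_q(z)=\sum_{i<j}q(i)q(j)(z_i-z_j)^2$. This gives \eqref{eq:blocks}, and shows that $L$ is convex along each head coordinate. On unit directions the second sum in \eqref{eq:head_hessian} is at most $\sqrt2$ in absolute value. The top eigenvalue of the head block is therefore within $\sqrt2$ of $\Gamma_q(U,h)$, which is defined as in \eqref{eq:cstar} with $q$ in place of $p$.

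\begin{proof}[Proof of Theorem~\ref{thm:law}]
We use three properties of configurations.
\begin{itemize}
\item Multiplying $U$ and $h$ by $\sqrt T$ multiplies the logits and $\Gamma_p$ by $T$.
\item Concatenating two configurations along the width adds their logits, and $\Gamma_p$ is subadditive under this operation. Indeed $\Gamma_p$ is the squared operator norm of a linear map, and $\|[J_1\ J_2]\|_\op^2\le\|J_1\|_\op^2+\|J_2\|_\op^2$.
\item Any logit matrix $Y\in\R^{V\times m}$ is realized by $U=Y$ and the basis vectors $h_x=e_x$, with $\Gamma_p\le1+\|Y\|^2$. In particular $c_*<\infty$.
\end{itemize}

\emph{(i)} The sharpness is nonnegative by \eqref{eq:blocks}, so after enlarging $C$ we may assume that $L$ is small. By \eqref{eq:facts}, the logits of context $x$ differ by at most $C$ within $S_x$, and exceed those outside $S_x$ by at least $\log(1/L)-C$. Concatenate $(U,h)$ with a realization of a bounded matrix that equalizes the logits within each support. The result has margin $\log(1/L)-C$. By the three properties,
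\begin{align}
\Gamma_p(U,h)\ge c_*\log(1/L)-C .
\end{align}
Also $q_x\ge(1-C\sqrt L)p_x$ entrywise. Since $\Var_q(z)=\min_t\sum_vq(v)(z_v-t)^2$, it follows that $\Gamma_q\ge(1-C\sqrt L)\Gamma_p$. The sharpness is at least the top eigenvalue of the head block, and $\sqrt L\log(1/L)$ is bounded. This proves \eqref{eq:law}.

\emph{(ii)} Fix $\delta>0$ and a configuration of margin $1$ with $\Gamma_p\le c_*+\delta$. Rescale it to margin $T$. Concatenate it with a realization of the matrix whose entries are $\log p_x(u)$ on the supports and $0$ elsewhere. Regard the result as a network with a constant backbone and $b=0$, so that the Hessian reduces to the head block.

Conditioned on $S_x$, the prediction $q_x$ equals $p_x$, and $1-q_x(S_x)\le Ce^{-T}$. Hence $L\le Ce^{-T}$. The weights are polynomial in $T$, so $\Gamma_q-\Gamma_p\to0$ as $T\to\infty$. For large $T$ the sharpness is thus at most $(c_*+\delta)T+C$. Let $T\to\infty$ and then $\delta\to0$.

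\emph{(iii)} Let $x,y,u,v$ be as in \eqref{eq:witness}. A configuration of margin $1$ has $\|U_u-U_v\|\,\|h_x\|\ge1$. The computation behind \eqref{eq:blocks}, with $p$ in place of $q$, gives
\[
\Gamma_p\ge\pi_xp_x(u)(1-p_x(u))\|h_x\|^2,\qquad
\Gamma_p\ge\pi_yp_y(u)p_y(v)\|U_u-U_v\|^2 .
\]
Multiplying the two bounds, we obtain $c_*^2\ge\pi_x\pi_y\,p_x(u)(1-p_x(u))\,p_y(u)p_y(v)>0$.

If the corpus does not interlock, its distinct supports of size at least two are disjoint sets $B_1,\dots,B_r$. In width $r+V$, set
\begin{align}
U_v=\bigl(T\,(\mathbf 1\{v\in B_i\})_{i\le r},\ e_v\bigr),\qquad
h_x=\begin{cases}(e_i,0),&S_x=B_i,\\(0,Te_u),&S_x=\{u\}.\end{cases}
\end{align}
This configuration has margin $T$. Contexts with a single continuation contribute nothing to $\Gamma_p$. For the others $\|h_x\|=1$, and the first block of $U_v$ is constant over $v\in S_x$. Hence $\Gamma_p\le2$ for every $T$, and $c_*=0$. The construction in part~(ii) turns these configurations into networks with $L\to0$ and bounded sharpness.
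\end{proof}

%% ====================================================================
\section{The Loss Floor for General Backbones}\label{app:floor}
%% ====================================================================

This appendix proves the results of Section~\ref{sec:floor}. We write $\mathcal F_k$ for the $\sigma$-field generated by $\xi_0,\dots,\xi_{k-1}$. The first lemma says that points of small loss and small gradient occupy little volume. It holds both for networks and for the log-bilinear model, where every coordinate counts as a head coordinate.

\begin{lemma}[Thin sublevel sets]\label{lem:thin}
Let the corpus interlock. There are $\eps_0\in(0,1/e)$ and $C_0$, depending only on the corpus and on $D$, such that the following holds. If $w$ is uniform on any ball of radius $\varrho$, then for all $0<\eps\le\eps_0$ and $s\ge0$,
\begin{align}\label{eq:thin}
\Prob\bigl(L(w)\le\eps,\ \|\nabla L(w)\|\le s\bigr)\le\frac{C_0\,s}{\varrho\log(1/\eps)},
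\qquad
\Prob\bigl(L(w)\le\eps\bigr)\le\frac{C_0\sqrt\eps}{\varrho}.
\end{align}
\end{lemma}
\begin{proof}
Take $x,y,u,v$ as in \eqref{eq:witness}, and suppose $L\le\eps\le\eps_0$. For small $\eps_0$, the estimates \eqref{eq:facts} give
\[
\langle U_u-U_v,h_x\rangle=\log\frac{q_x(u)}{q_x(v)}\ge\frac12\log\frac1\eps .
\]
Hence, for some $j\le n$, one of $(U_{uj}-U_{vj})^2$ and $h_{xj}^2$ is at least $\log(1/\eps)/(2n)$. The probabilities appearing in \eqref{eq:blocks} are bounded below. So some head coordinate $i$ satisfies
\[
\partial_i^2L\ge\lambda\triangleq c'\log(1/\eps)/D .
\]

Fix a head coordinate $i$, and let $f$ be the restriction of $L$ to a line parallel to it. Then $f$ is smooth, convex and nonnegative. Since $f'$ is monotone, $\{f''\ge\lambda,\ |f'|\le s\}$ has length at most $2s/\lambda$. Since $f$ has at most two intervals of monotonicity, $\{f\le\eps,\ |f'|>s\}$ has length at most $2\eps/s$. Taking $s=\sqrt{\eps\lambda}$ shows that $\{f''\ge\lambda,\ f\le\eps\}$ has length at most $4\sqrt{\eps/\lambda}$.

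By Fubini's theorem, a set whose sections in one coordinate direction have length at most $t$ has probability at most $Ct/\varrho$. A union bound over $i$ gives \eqref{eq:thin}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:floor}]
If $g_k\ne0$, then conditionally on $\mathcal F_k$ the point $w_{k+1}$ is uniform on a ball of radius $\sigma\eta_k\|g_k\|$. By \eqref{eq:thin} with $s=0$, the first stationary point visited, if there is one, almost surely has loss above $\eps_0$. The run stays there forever. Therefore, almost surely,
\begin{align}\label{eq:nonzero}
L(w_k)\le\eps_0\quad\Longrightarrow\quad g_k\ne0 .
\end{align}

Set $A=16C_0$ and $\mathcal E_k=\{L(w_{k+1})\le\eps_0e^{-A/(\sigma\eta_k)}\}$, and suppose $g_k\ne0$. The first bound in \eqref{eq:thin} gives
\[
\Prob\bigl(\mathcal E_k,\ \|g_{k+1}\|\le t\|g_k\|\mid\mathcal F_k\bigr)\le t/16\qquad(t>0).
\]
Integrating this tail,
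\begin{align}\label{eq:negative_moment}
\E\Bigl[\mathbf 1_{\mathcal E_k}\bigl(\|g_k\|/\|g_{k+1}\|\bigr)^{1/2}\Bigm|\mathcal F_k\Bigr]
\le\int_0^\infty\min\Bigl\{1,\frac1{16\tau^2}\Bigr\}\,d\tau=\frac12 .
\end{align}
The second bound in \eqref{eq:thin}, together with $e^{-A/(2\sigma\eta_k)}\le2\sigma\eta_k/A$, gives
\[
\Prob(\mathcal E_k\mid\mathcal F_k)\le\min\{1,\|g_k\|^{-1}\}\le\|g_k\|^{-1/2}.
\]
Combining this with \eqref{eq:negative_moment}, we find on $\{g_j\neq0\}$ that
\begin{align}
\Prob(\mathcal E_j\cap\dots\cap\mathcal E_k\mid\mathcal F_j)\le2^{j-k}\,\|g_j\|^{-1/2}.
\end{align}
The right side tends to zero as $k\to\infty$. In view of \eqref{eq:nonzero}, the probability that $\mathcal E_k$ holds for all large $k$ is zero. The two stated consequences follow directly from \eqref{eq:floor}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Write $d_k=-\eta(g_k+e_k)$ with $\|e_k\|\le\sigma\|g_k\|$. Then
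\begin{align}\label{eq:angle}
\frac{\|d_k\|^2}{(1+\sigma)\eta}\le-\langle g_k,d_k\rangle\le\frac{\|d_k\|^2}{(1-\sigma)\eta}.
\end{align}
The upper bound follows from Cauchy--Schwarz and $\|d_k\|\ge(1-\sigma)\eta\|g_k\|$. For the lower bound,
\[
(1+\sigma)\langle g_k,g_k+e_k\rangle-\|g_k+e_k\|^2=\sigma\|g_k\|^2-(1-\sigma)\langle g_k,e_k\rangle-\|e_k\|^2\ge0 .
\]
As in \citet{litman2026origin}, summing the definition of $\widetilde r_k$ gives
\[
\sum_{k<K}\|d_k\|^2\widetilde r_k=2\bigl(L(w_K)-L(w_0)\bigr)-2\sum_{k<K}\langle g_k,d_k\rangle .
\]
If $g_k\not\to0$ then $E_K\to\infty$, and \eqref{eq:forced} follows from \eqref{eq:angle} and $L\ge0$. Otherwise the run stalls, by Theorem~\ref{thm:floor}.

Finally, $\nabla_UL=\sum_x\pi_x(q_x-p_x)h_x^\top$. Under the condition on the Gram matrix, $g_k\to0$ would force $q_x\to p_x$ for all $x$, and hence $L(w_k)\to0$.
\end{proof}

To locate the floor we use a standard cone estimate.

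\begin{lemma}[Unstable cones]\label{lem:cone}
Let $J$ be symmetric, with no eigenvalue of modulus in $(\alpha,\beta)$, where $0\le\alpha<\beta$. Let $\Pi$ project onto the eigenvalues of modulus at least $\beta$, and put $\Pi^\perp=I-\Pi$. Suppose $0<\kappa\le1$ and
\[
\|\Pi g\|\ge\kappa\|\Pi^\perp g\|,\qquad \|g^+-Jg\|\le\tfrac18\kappa(\beta-\alpha)\|g\| .
\]
Then $\|\Pi g^+\|\ge\frac{3\beta+\alpha}4\|\Pi g\|$ and $\kappa\|\Pi^\perp g^+\|\le\frac{3\alpha+\beta}4\|\Pi g\|$.
\end{lemma}
\begin{proof}
We have $\|g\|\le2\|\Pi g\|/\kappa$, so $\|g^+-Jg\|\le\frac{\beta-\alpha}4\|\Pi g\|$. Combine this with $\|\Pi Jg\|\ge\beta\|\Pi g\|$ and $\|\Pi^\perp Jg\|\le\alpha\|\Pi^\perp g\|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp_floor}]
Let $\mathcal U$ be the set where both inequalities of the theorem fail. We show that a run started at any non-stationary $w_0\in\mathcal U$ leaves $\mathcal U$ with probability at least some $p_0>0$ that does not depend on $w_0$. This suffices. Indeed, by \eqref{eq:nonzero}, the event of staying in $\mathcal U$ from a given time on then has conditional probability at most $1-p_0$ given every later $\mathcal F_k$. By L\'evy's zero--one law it is null.

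\emph{The region $\mathcal U$.} Put $B=M(2+e^{1/(2Mc_*\eta)})^M$, which bounds $\nabla^2L$ and $\nabla^3L$ within distance $1$ of $\mathcal U$. A step of length $\sqrt{2L/B}$ against the gradient cannot make the loss negative. So for small $\eta$,
\[
\|\nabla L\|\le G\triangleq\bigl(2Be^{-(2+\eps)/(c_*\eta)}\bigr)^{1/2}\quad\text{on }\mathcal U .
\]
Note that $BG\to0$ as $\eta\to0$.

Let $H=\nabla^2L(w_0)$, $J=I-\eta H$ and $\mu=\|J\|_\op$. By Theorem~\ref{thm:law}, $\mu\ge1+\eps/2$ for small $\eta$. Divide $[(1-\eps/5)\mu,\mu]$ into $D+1$ equal intervals. The interior $(\alpha,\beta)$ of one of them contains no modulus of an eigenvalue of $J$, and
\[
\alpha\ge1+\frac\eps5,\qquad \beta-\alpha=\omega\mu,\qquad\text{where }\omega\triangleq\frac{\eps}{5(D+1)} .
\]
Let $\Pi$ be as in Lemma~\ref{lem:cone}. Set $\sigma_0=\omega/32$, $\kappa_0=\eps\sigma/24$ and $\delta=\kappa_0\omega/16$.

\emph{The recurrence.} Let $\bar H_j$ be the mean of the Hessian along step $j$. Then
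\begin{align}\label{eq:recurrence}
g_{j+1}=Jg_j-\eta\sigma\|g_j\|H\xi_j+(\bar H_j-H)d_j .
\end{align}
Assume for now that
\begin{align}\label{eq:drift}
2\eta\|\bar H_j-H\|_\op\le\delta .
\end{align}
The last term of \eqref{eq:recurrence} is then at most $\delta\|g_j\|$. Since $\eta\|H\|_\op\le2\mu$, we get
\[
\|g_{j+1}-Jg_j\|\le(2\sigma\|\xi_j\|+\delta)\,\mu\,\|g_j\| .
\]

\emph{A favorable event.} Let $\psi$ be a unit eigenvector of $J$ whose eigenvalue has modulus $\mu$. Then $\eta\|H\psi\|\ge\mu-1\ge\eps\mu/3$. Choose $N$ with $\kappa_0(1+\omega/2)^N\ge1$. We require two things.
\begin{itemize}
\item $|\langle\psi,\xi_0\rangle|\ge1/2$, with a sign for which the first two terms of \eqref{eq:recurrence} do not cancel along $\psi$.
\item $2\sigma\|\xi_j\|\le\delta$ for $1\le j\le N$.
\end{itemize}
This event has probability at least some $p_0(\eps,\sigma,D)>0$.

On this event $\|\Pi g_1\|\ge\eps\sigma\mu\|g_0\|/12$ and $\|g_1\|\le2\mu\|g_0\|$, so $g_1$ lies in the cone with $\kappa=\kappa_0$. At each of the next $N$ steps Lemma~\ref{lem:cone} applies and improves $\kappa$ to $\min\{1,(1+\omega/2)\kappa\}$. From then on $\kappa=1$, and the lemma applies for every value of $\xi_j$, because $2\sigma+\delta\le\omega/8$. Thus $\|\Pi g_j\|$ grows by a factor of at least $1+\eps/5$ at each step $j\ge1$.

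\emph{Closing the induction.} Suppose that $w_0,\dots,w_j\in\mathcal U$ and that \eqref{eq:drift} held at all earlier steps. The growth just proved gives $\|g_i\|\le(2/\kappa_0)(1+\eps/5)^{i-j}G$ for $1\le i\le j$. Hence $\sum_{i\le j}\|d_i\|\le C\eta G$ with $C=C(\eps,\sigma)$. For small $\eta$ this is less than $1$, and $2\eta\|\bar H_j-H\|_\op\le C\eta^2BG\le\delta$. So on the favorable event \eqref{eq:drift} holds for as long as the run stays in $\mathcal U$. The gradient is bounded on $\mathcal U$, so the run must leave.
\end{proof}

%% ====================================================================
\section{Forcing in the Log-Bilinear Model}\label{app:forcing}
%% ====================================================================

Write $L(w)=\ell(Z(w))$, where $\ell$ is convex with $1$-Lipschitz gradient. The residual $R\triangleq\nabla\ell(Z(w))$ has columns $\pi_x(q_x-p_x)$, and $0<\|R\|\le\sqrt2$. Set
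\begin{align}
\widehat R\triangleq\begin{pmatrix}0&R\\R^\top&0\end{pmatrix},\qquad\text{so that}\qquad\nabla L(w)=\widehat Rw .
\end{align}
The least eigenvalue of $\widehat R$ is $-\|R\|_\op$. The derivative $Z'(w)\delta$ is bilinear in $(w,\delta)$, with $\|Z'(w)\delta\|\le\|w\|\|\delta\|$, and
\begin{align}\label{eq:bilinear_hessian}
\nabla^2L(w)[\delta,\delta]=\sum_x\pi_x\Var_{q_x}\!\bigl((Z'(w)\delta)_x\bigr)+\langle\delta,\widehat R\delta\rangle .
\end{align}
We write $R_k$ for the residual at $w_k$.

Theorem~\ref{thm:forcing} assumes no bound on the weights, and hence none on the Hessian. The following estimate is uniform over the whole parameter space.

\begin{lemma}[Small gradients double]\label{lem:double}
In the setting of Theorem~\ref{thm:forcing}, there is $s_1>0$ such that from every $w_0$ with $0<s\triangleq\|g_0\|\le s_1$,
\begin{align}
\Prob\bigl(\|g_j\|<2s\text{ for all }j\le N\bigr)\le\sqrt s,\qquad N\triangleq\lceil\log^2(1/s)\rceil .
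\end{align}
\end{lemma}
\begin{proof}
Constants may depend on the corpus, $n$, $\eta$ and $\sigma$, but not on $w_0$. Let $\mathcal E$ be the event in the statement. On it, $\|d_j\|\le4\eta s$ for $j\le N$.

\emph{The residual moves slowly.} Put $\Delta Z=Z(w_{j+1})-Z(w_j)$. Since $Z$ is quadratic, $Z'(w_j)d_j=\Delta Z-Z(d_j)$ and $Z'(w_{j+1})d_j=\Delta Z+Z(d_j)$. By cocoercivity of $\nabla\ell$, on $\mathcal E$,
\begin{align*}
\|R_{j+1}-R_j\|^2&\le\langle R_{j+1}-R_j,\Delta Z\rangle\\
&=\langle g_{j+1}-g_j,d_j\rangle-\langle R_j+R_{j+1},Z(d_j)\rangle\le Cs^2 .
\end{align*}
Therefore
\begin{align}\label{eq:slow}
\|R_j-R_0\|\le CNs\qquad\text{on $\mathcal E$, for }j\le N .
\end{align}
Since $L\to0$ as $R\to0$, we can fix $r_0>0$ such that $\|R\|_\op\le2r_0$ implies $L\le\eps_0e^{-A/(\sigma\eta)}$.

\emph{Case 1: $\|R_0\|_\op\le r_0$.} For small $s$, \eqref{eq:slow} shows that $\mathcal E$ is contained in each of the events $\mathcal E_0,\dots,\mathcal E_{N-1}$ of \eqref{eq:negative_moment}. Iterating that inequality gives $\E[\mathbf 1_{\mathcal E}(s/\|g_N\|)^{1/2}]\le2^{-N}$. Hence $\Prob(\mathcal E)\le\sqrt2\cdot2^{-N}\le\sqrt s$.

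\emph{Case 2: $\|R_0\|_\op>r_0$.} Let $\psi$ be a unit vector with $\widehat R_0\psi=-\|R_0\|_\op\psi$, and put $\mu=1+\eta\|R_0\|_\op$. Since $n\ge V+m+3$, there is $O\in\R^{n\times3}$ with orthonormal columns and $w_0O=0$. Define vectors in $\R^3$ by
\[
y_j=\psi^\top w_jO,\qquad\zeta_j=\psi^\top\xi_jO .
\]
Then $y_0=0$ and
\begin{align}
y_{j+1}=\mu y_j-\eta\sigma\|g_j\|\zeta_j-\eta\,\psi^\top(\widehat R_j-\widehat R_0)\,w_jO .
\end{align}
On $\mathcal E$ we have $\|w_jO\|\le\|w_j-w_0\|\le CNs$. By \eqref{eq:slow}, the last term is then at most $CN^2s^2$. Also $\mu^{-N}\le s$ for small $s$. Unrolling the recurrence shows that
\[
X\triangleq\sum_{j<N}\mu^{-j-1}\eta\sigma\|g_j\|\,\zeta_j
\]
satisfies $\|X\|\le\mu^{-N}\|y_N\|+CN^3s^2\le CN^3s^2$ on $\mathcal E$.

Each $\zeta_j$ is independent of $\mathcal F_j$ and spherically symmetric in $\R^3$, with a bounded density. The function $1/\|z\|$ is superharmonic on $\R^3$, so $\E\|z+t\zeta_j\|^{-1}\le\|z\|^{-1}$ for all $z$ and $t$. Conditioning successively removes every term of $X$ except the first:
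\[
\E\|X\|^{-1}\le\E\bigl\|\mu^{-1}\eta\sigma s\,\zeta_0\bigr\|^{-1}\le C/s .
\]
By Markov's inequality, $\Prob(\mathcal E)\le CN^3s$, which is at most $\sqrt s$ for small $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:forcing}]
The loss is analytic and nonconstant, so its stationary points form a null set. Almost surely none is visited. Put $s_0=\min\{s_1,1/64\}$.

Start from any non-stationary point with gradient norm at most $s_0$. Apply Lemma~\ref{lem:double}, and apply it again each time the gradient norm has doubled, until the norm exceeds $s_0$ or an attempt fails. On every sample path the starting levels of the attempts at least double and do not exceed $s_0$. The probability that some attempt fails is therefore at most $\sqrt{s_0}/(1-2^{-1/2})<1/2$.

So from every non-stationary point, the gradient norm exceeds $s_0$ at some time with probability at least $1/2$. By L\'evy's zero--one law it does so infinitely often, almost surely. The proof of Corollary~\ref{cor:dichotomy} now gives $E_K\to\infty$ and \eqref{eq:forced}.
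\end{proof}

The proof of Theorem~\ref{thm:exact} follows the scheme for avoiding unstable fixed points in \citet{lee2019first} and \citet{ahn2022unstable}. Part~(ii) carries it over to directions at infinity.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Exclude the finitely many $\eta$ for which $1/\eta$ is an eigenvalue of $\nabla^2L(0)$. The Jacobian determinant of the gradient-descent map is then a nonzero analytic function, so preimages of null sets are null.

For a closed set $\mathcal U$, let $\mathcal S(\mathcal U)$ be the closed set of points whose forward orbit stays in $\mathcal U$. For each possible limit we construct a set $\mathcal U$ with $\mathcal S(\mathcal U)$ null, which eventually contains every run under consideration whose limit is nearby. Countably many such sets account for all limits, and the theorem follows. By Fubini's theorem, it is enough to show that $\mathcal S(\mathcal U)$ meets every line in some fixed direction in a discrete set.

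\emph{(i)} Suppose that for some $\eps>0$ the sharpness is at most $(2-\eps)/\eta$ on all late step segments. Then $L(w_k)-L(w_{k+1})\ge\frac\eps2\|g_k\|\|d_k\|$ for large $k$, so the loss is bounded. By \eqref{eq:facts} and \eqref{eq:blocks}, every $h_x$ is bounded, and so is $U_u-U_v$ whenever $u$ and $v$ share a support. The sum $\sum_vU_v$ is conserved, because each column of $R$ sums to zero. As the corpus is connected, $w_k$ is bounded.

Theorem~3.2 of \citet{absil2005convergence} states that, for an analytic function, a bounded sequence converges if it eventually satisfies such a descent inequality and does not move when the function value is unchanged. Hence $w_k$ converges to a stationary point $w_*$.

Choose a unit vector $o$ with $w_*o=0$, and a unit eigenvector $\psi$ of $\widehat R$ for the eigenvalue $-\|R\|_\op$. For $\delta=\psi o^\top$ we have $Z'(w_*)\delta=0$, so \eqref{eq:bilinear_hessian} is negative. Thus $J=I-\eta\nabla^2L(w_*)$ has an eigenvalue above $1$. Take $\alpha=1$, and let $\beta$ be the least modulus of an eigenvalue that exceeds $1$.

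On a small closed ball $\mathcal U$ around $w_*$, Lemma~\ref{lem:cone} with $\kappa=1$ applies to the difference of two orbits. A nonzero difference in the range of $\Pi$ therefore grows geometrically, so the two orbits cannot both stay in $\mathcal U$.

\emph{(ii)} Let $\bar w$ be a separating direction of unit norm. Define a seminorm and a positive semidefinite operator by
\[
\|Y\|_p^2\triangleq\sum_x\pi_x\Var_{p_x}(Y_x),\qquad\langle\delta,\mathcal G\delta\rangle\triangleq\|Z'(\bar w)\delta\|_p^2 .
\]
For the context $x$ of \eqref{eq:witness}, separation implies $\bar h_x\ne0$. Since $|S_x|\ge2$, it follows that $\mathcal G\ne0$. Let $\Pi$ project onto the range of $\mathcal G$, and let $\nu$ be its least positive eigenvalue. Choose $r>0$ small, then $\eps>0$ much smaller, and set
\[
\mathcal U=\bigl\{w:\ L(w)\le\eps,\ \ \|w\|\ge1/\eps,\ \ \|w/\|w\|-\bar w\|\le\eps\bigr\}.
\]
Note that $L(w_k)\to0$ forces $\|w_k\|\to\infty$.

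Suppose that $w$ and $w+\delta$ lie in $\mathcal S(\mathcal U)$, with
\begin{align}\label{eq:pair}
0<\|\delta\|\le r\|w\|,\qquad\|\Pi\delta\|\ge\|\Pi^\perp\delta\| .
\end{align}
At both points the logits on $S_x$ equal $\log p_x+O(\sqrt\eps)$ up to an additive constant. Hence
\begin{align*}
C\sqrt\eps\ge\|Z(w+\delta)-Z(w)\|_p&=\|Z'(w+\delta/2)\delta\|_p\\
&\ge\bigl(\sqrt{\nu/2}-\eps-r/2\bigr)\|w\|\|\delta\| .
\end{align*}
This improves the bound on $\delta$ to $\|\delta\|\le r/\|w\|$.

Along the segment from $w$ to $w+\delta$ the logits therefore change by at most $2r$, so $\|q_x-p_x\|\le C(r+\sqrt\eps)$ there. By \eqref{eq:bilinear_hessian}, the Hessian on the segment is $\|w\|^2(\mathcal G+O(r+\sqrt\eps))$. The difference $\delta^+$ of the next iterates thus satisfies
\[
\bigl\|\delta^++\eta\|w\|^2\mathcal G\delta\bigr\|
\le\bigl(1+C\eta\|w\|^2(r+\sqrt\eps)\bigr)\|\delta\|
\le\tfrac18\eta\nu\|w\|^2\|\delta\| .
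\]
Apply Lemma~\ref{lem:cone} with $J=-\eta\|w\|^2\mathcal G$, $\alpha=0$, $\beta=\eta\nu\|w\|^2$ and $\kappa=1$. It gives $\|\Pi\delta^+\|\ge\|\Pi^\perp\delta^+\|$ and $\|\Pi\delta^+\|\ge2\|\Pi\delta\|$.

Both steps have length at most $C\eta\sqrt\eps\,\|w\|$, so the next pair again satisfies \eqref{eq:pair}. By induction the difference grows geometrically while remaining at most $r\eps$, which is impossible. Hence $\mathcal S(\mathcal U)$ meets each line parallel to the range of $\Pi$ in a discrete set.
\end{proof}

%% ====================================================================
\section{Logarithmic Annealing}\label{app:anneal}
%% ====================================================================

The proof combines two known tools: conservation of the imbalance between layers~\citep{du2018algorithmic,min2021explicit}, and monotonicity of a normalized margin~\citep{lyu2020gradient}.

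\begin{proof}[Proof of Proposition~\ref{prop:anneal}]
Fix $\tau,\sigma_0\in(0,1/10]$ so small that
\[
\kappa\triangleq\frac{1-\sigma_0-4\tau}{1+\sigma_0}\qquad\text{satisfies}\qquad2a\kappa\ge2+3\tau .
\]
Let $I_\pm=\operatorname{diag}(I_V,-I_m)$ and $\Delta_k=w_k^\top I_\pm w_k=U_k^\top U_k-F_k^\top F_k$. Since $w_0$ has full row rank, the $V$-th largest eigenvalue $\lambda_V(\Delta_0)$ is positive. Let $T$ be the first $k$ for which
\begin{align}\label{eq:stop}
\eta_k(1+\|w_k\|^2)>\tau\qquad\text{or}\qquad\lambda_V(\Delta_k)<\tfrac12\lambda_V(\Delta_0).
\end{align}
Write $L_k=L(w_k)$ and $\gamma_k=1+\log(L_0/L_k)$. Constants may depend on the corpus, $w_0$ and $a$, but not on $c$, $\eta$ or $\sigma$.

\emph{Descent.} Let $k<T$. Then $\|d_k\|\le3\tau\|w_k\|$. By \eqref{eq:bilinear_hessian} we have $\|\nabla^2L(w)\|_\op\le\|w\|^2+\sqrt2$, which is at most $2\tau/\eta_k$ along the step. Hence
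\begin{align}\label{eq:descent}
L_k-L_{k+1}\ge(1-\sigma-4\tau)\eta_k\|g_k\|^2\ge\max\Bigl\{\kappa\|g_k\|\|d_k\|,\ \tfrac12\eta_k\|g_k\|^2\Bigr\}.
\end{align}
Since $U_k^\top U_k\succeq\Delta_k$, we also have $\|g_k\|\ge\|R_k^\top U_k\|\ge c'\|R_k\|$.

\emph{The radial derivative.} Drop the index $k$, and let $Q=\sum_x\pi_x(1-q_x(S_x))$, so that $Q\le C\|R\|$. Because $L\le L_0$, the probabilities $q_x(u)$ with $u\in S_x$ are bounded below. Using $\log t\le t-1$,
\[
L\le\sum_x\pi_x\sum_{u\in S_x}\Bigl[p_x(u)-q_x(u)+\frac{(p_x(u)-q_x(u))^2}{q_x(u)}\Bigr]\le Q+C\|R\|^2 .
\]
In particular $L\le C\|R\|$. Since $\|R\|\gamma\le C\sqrt L\,\gamma\le C$, we also get $L\gamma\le Q\gamma+C\|R\|$. Off the supports, $-\log q_x(v)\ge\gamma-C$ by \eqref{eq:facts}. Therefore
\[
-\tfrac12\langle g,w\rangle=-\sum_x\pi_x\langle q_x-p_x,\log q_x\rangle\ge Q\gamma-C\|R\|\ge L\gamma-C\|R\| .
\]
Together with $\|R\|\le C\|g\|$, this yields $2L\gamma\le\|g\|(\|w\|+C_1)$ for a constant $C_1$.

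\emph{The normalized margin.} Put $t_k=\|d_k\|/(\|w_k\|+C_1)\le3\tau$. By \eqref{eq:descent} and the last inequality,
\[
\gamma_{k+1}-\gamma_k\ge\frac{L_k-L_{k+1}}{L_k}\ge2\kappa t_k\gamma_k .
\]
Bernoulli's inequality and the choice of $\kappa$ give
\[
\Bigl(\frac{\gamma_{k+1}}{\gamma_k}\Bigr)^a\ge1+2a\kappa t_k\ge(1+t_k)^2\ge\Bigl(\frac{\|w_{k+1}\|+C_1}{\|w_k\|+C_1}\Bigr)^2 .
\]
Multiplying these inequalities,
\begin{align}\label{eq:margin}
1+\|w_k\|^2\le C\gamma_k^a\qquad(k\le T).
\end{align}

\emph{(i)} Fix $k\le T$. Let $j\le k$ be the last index with $L_j>(j+2)^{-4}$, or $j=0$ if there is none. By \eqref{eq:margin}, $\|w_j\|^2\le C(\log(k+2))^a$. Moreover $\|w_{i+1}\|\le(1+2\tau\|R_i\|)\|w_i\|$ for $i<k$, and $\|R_i\|\le C(i+2)^{-2}$ for $j<i<k$. Hence $\|w_k\|\le C\|w_j\|$, and
\begin{align}\label{eq:small_step}
\eta_k(1+\|w_k\|^2)\le Cc .
\end{align}
For small $c$, the first condition in \eqref{eq:stop} is therefore never met.

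For the second condition, $I_\pm\widehat R+\widehat RI_\pm=0$ gives
\[
\Delta_{k+1}-\Delta_k=-\eta_k\sigma\|g_k\|\bigl(w_k^\top I_\pm\xi_k+\xi_k^\top I_\pm w_k\bigr)+d_k^\top I_\pm d_k .
\]
The first term is a martingale increment. By \eqref{eq:small_step} and \eqref{eq:descent},
\[
\sum_{k<T}\eta_k^2\|g_k\|^2(1+\|w_k\|^2)\le Cc\,L_0 .
\]
Up to a constant factor, this bounds both the second moment of the stopped martingale and the sum of the norms of the quadratic terms. By Doob's inequality and Weyl's inequality, $\Prob(T<\infty)\le\delta$ for small $c$.

On $\{T=\infty\}$, \eqref{eq:descent} gives monotonicity and $E_\infty<\infty$. Since $\|g_k\|\ge c'L_k$, it also gives
\begin{align}\label{eq:rate}
1/L_{k+1}\ge1/L_k+c'\eta_k ,
\end{align}
and the stated rate follows by summation.

\emph{(ii)} Let $T'$ be the first $k$ with $\gamma_k^a>c/\eta$. For $k\le T$ with $k<T'$, the bound \eqref{eq:small_step} follows directly from \eqref{eq:margin}. The same martingale argument, stopped at $\min\{T,T'\}$, gives $\Prob(T<T')\le\delta$. On the complementary event, \eqref{eq:rate} forces $T'<\infty$, and $L_{T'}\le L_0\exp(1-(c/\eta)^{1/a})$.
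\end{proof}

\end{document}
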